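# Sparse Linear Programming with Few Factorizations and √m Passes per Halving of the Gap

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A randomized algorithm is given for linear programs in standard form with m equations and n ≥ m variables, when a bound on the size of some optimal solution is known. Up to logarithmic factors, it halves the duality gap with a constant number of factorizations, √m passes over the constraint matrix, and √m·Z + m·Z_m operations of exact real arithmetic. Here Z is n plus the number of nonzeros, and Z_m is m plus the number of nonzeros in the m densest columns. For columns of bounded sparsity the cost is √m·n + m². This improves the earlier bounds by a power of m whenever n ≤ m^{2−a}, for fixed a > 0. The output is nonnegative and satisfies the equations to a prescribed accuracy. The optimal value, an interior point and fast matrix multiplication are not needed. No bound on bit complexity is claimed.

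Keywords: Linear Programming; Karmarkar's Algorithm; Sparse Matrices; Least-Squares Problems; Block Krylov Methods

## Section 0: Introduction

Lustig [16] showed that Karmarkar's algorithm [11] stays polynomial when it is run directly on a program in standard form, given an interior point and the optimal value. For input length L, his variant takes O(nL) iterations, each with a new least-squares problem. He preserved sparsity by solving these problems with the Krylov method LSQR, and found that they dominated the work. In exact arithmetic one of them costs O(mZ) operations, so the total is O(nmZL).

Both the number and the cost of the iterations have since been reduced. We quote bounds per bit of accuracy and omit logarithms. Renegar [18] needed √n iterations, and Lee and Sidford [13] needed √m. The best operation counts known to us are √m(Z + m²) [14], mn + m^{2.5} [1, 2], and n^{ω+o(1)} [5, 9]. Here ω is the exponent of matrix multiplication, for which the current bound is 9/4 [17]. Even for bounded column sparsity and n = O(m), none of these reaches the m² cost of one run of LSQR.

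This paper obtains √m·Z + m·Z_m in exact arithmetic. Up to logarithms, this never exceeds the bound mZ for a single one of Lustig's least-squares problems. For bounded column sparsity it stays at m² for all n up to m^{3/2}. It gives no improvement for dense matrices.

The closest work is that of Jiang, Kyng and Zöcklein [9]. They reduce the gap by a constant factor with one explicit n × n projection matrix and about n² further operations. Like them, we use an ℓ₁ bound on the rescaled target, parametrize a primal-dual pair by its difference, and update large coordinates more often. The new points are that about √m applications of the projection suffice, and that the centrality needed for this can be restored by averaging O(log n) points.

Several other ideas are borrowed:

- The inner iteration is a form of Douglas–Rachford splitting [15], with weights that double as in Clarkson's method [3].
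- Learning a low-rank part of a matrix to save products with it follows work on matrix games [10].
- The "covers" of Section 2 are ℓ₁ Lewis weights [6], regularized by m/n as in [2].
- Sampling [4, 19] is combined with a block Krylov solver [7], as was done for regression in [8].

Section 1 states the theorem and brings the program to a convenient form. Section 2 gives the algorithm. Section 3 describes and analyzes its inner procedure. Section 4 explains how the projections are calculated. Section 5 counts the operations, and Section 6 concludes.

## Section 1: Treatment of General Linear Programs

Consider

$$
\text{(LP1)}\qquad \min\ c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\ge0,\qquad A\in\mathbf R^{m\times n},\quad m\le n,\quad n\ge 2.
$$

Let z* be its optimal value, and let U ≥ 1 bound the absolute values of the entries of A, b and c. Let Z and Z_m be as in the abstract. The vector of ones is e, and inequalities between vectors are componentwise.

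An *operation* is an exact real arithmetic operation, comparison or square root, or the drawing of a uniform or Gaussian random number.

**Theorem 1** Let ρ ≥ 1 and 0 < ε ≤ 1 be given, and suppose (LP1) has an optimal solution x* with eᵀx* ≤ ρ. Put 𝓛 = log₂(2nUρ/ε). With probability at least 1 − 1/n, the algorithm of Section 2 finds x ≥ 0 with

$$c^Tx\le z^*+\varepsilon,\qquad \|Ax-b\|_1\le\varepsilon$$

in

$$\tilde O\big((\sqrt m\,Z+m\,Z_m)\,\mathcal L\big)$$

operations. Here Õ hides a fixed power of log(n𝓛).

For integer data of length L with a finite optimum, one can take ρ = 2^{O(L)}. Then ε = 2^{−O(L)} gives 𝓛 = O(L).

Every randomized subroutine below uses fresh random numbers. Its failure probability can be made smaller than any fixed power of 1/(n𝓛) within the stated cost. We assume that all calls succeed, and account for failures in Section 5.

Put A′ = A/(2mU), b′ = b/(2mUρ) and Λ = 12mU²ρ²/ε. We work with the penalized program

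$$
\text{(LP2)}\qquad
\begin{aligned}
\min\ &\rho c^T\xi+\Lambda e^T(\xi^++\xi^-)\\
\text{s.t. }&A'\xi+\xi^+-\xi^-=b',\qquad e^T\xi+\xi_0=1,\qquad \xi,\xi_0,\xi^+,\xi^-\ge0 .
\end{aligned}
$$

For any program in standard form, a *pair of level γ and tolerance ζ* consists of positive vectors x and s = c − Aᵀy for which some x′, not necessarily known, satisfies

$$Ax'=b,\qquad |x'-x|\le\zeta x,\qquad s^Tx'\le\gamma .$$

The tolerance is 1/50 unless a smaller one is specified. Since sᵀx′ = cᵀx′ − bᵀy, an average of pairs of level γ is a pair of level γ. A pair of level γ *serves* a nonempty index set S if

$$x_js_j\ge\frac{\gamma}{32|S|}\qquad\text{for all }j\in S .$$

**Lemma 1** (a) For every S, a pair for (LP2) of level 8Λ that serves S can be found in O(Z) operations.

(b) If ξ is the first block of a pair for (LP2) of level at most ε/2 and tolerance ζ* = ε/(50mUρ), then ρξ satisfies the two inequalities of Theorem 1.

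**Proof** (a) Take multiplier −Λ on the last row and 0 on the others. Every dual slack then lies in [Λ/2, 2Λ].

Spread a mass of 1/2 evenly over all variables, and another 1/2 evenly over S. Increase ξ₀ until the last row holds. Since ‖A′ξ − b′‖₁ ≤ 1, the other rows can be satisfied by increasing ξ⁺ and ξ⁻ by a total of at most 2. The variables now sum to at most 4, so the gap is at most 8Λ. The products on S are at least Λ/(4|S|).

(b) The point x*/ρ shows that the value of (LP2) is at most z*. Hence the feasible point x′ belonging to the pair has value at most z* + ε/2. Let ξ′ be its first block. Then ρcᵀξ′ ≤ z* + ε/2.

Both |z*| and |ρcᵀξ′| are at most ρU, so the penalized variables of x′ sum to at most 3ρU/Λ. Therefore ‖Aρξ′ − b‖₁ ≤ 6mU²ρ²/Λ = ε/2. Finally ‖ξ − ξ′‖₁ ≤ 2ζ*, so replacing ξ′ by ξ changes the objective and the residual by at most ε/25. ●

From now on A, b, c, m, n, Z and Z_m refer to (LP2). The sizes change only by constant factors. The matrix A now contains an identity matrix of order m, and its entries are at most 1 in absolute value. Its columns are written a_j, and ℓ = ⌊log₂ n⌋ + 1.

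## Section 2: The Averaged Projection Algorithm (APA)

For positive vectors x and σ, define

$$H(x,\sigma)=\sum_j\frac{x_j}{\sigma_j}a_ja_j^T,\qquad
\Psi_x(\sigma)_j=\max\Big\{\sqrt{a_j^TH(x,\sigma)^{-1}a_j},\ \frac{m}{nx_j}\Big\}.$$

We say that σ *covers* x if Ψ_x(σ) ≤ σ. The numbers (x_j/σ_j)a_jᵀH⁻¹a_j are the *leverage scores*. They lie in [0, 1] and sum to m. When σ covers x, the j-th score and m/n are both at most x_jσ_j.

Put C₀ = 256·272 and M = 128C₀mℓ². A *centered triple of level γ* is a pair (x, s) of level γ together with a cover σ of x such that

$$s\ge(2\gamma/M)\,\sigma .$$

The procedure **CENTER**(γ) builds such a triple from pairs that serve prescribed sets.

```
begin
   S ← {1,…,n};  k ← 0
   while S is not empty do
   begin
      k ← k+1
      (x^k, s^k) ← a pair of level γ that serves S
      σ^k ← a cover of x^k with (x^k)ᵀσ^k ≤ C₀m
      S ← { j in S : x^k_j σ^k_j > 2C₀m/|S| }
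   end
   (x, s) ← the average of the k pairs
   σ ← k·min(σ^1,…,σ^k), componentwise
end
```

The **APA** algorithm calls it once for each halving of γ.

```
begin
   γ ← 8Λ;  run CENTER(γ), taking pairs from Lemma 1(a)
   while γ > ε do
   begin
      γ ← γ/2
      run CENTER(γ), taking pairs from Lemma 4 and the previous triple
   end
   use Lemma 4 to find one pair of level γ/2 and tolerance ζ*
   output ρξ as in Lemma 1(b)
end
```

The next three lemmas justify these steps. The first uses the iteration of Cohen and Peng [6].

**Lemma 2** A cover σ of x with xᵀσ ≤ C₀m can be found from ℓ evaluations of Ψ_x, each accurate to a factor of 2.

**Proof** The map Ψ = Ψ_x is monotone, and Ψ(tσ) ≤ √t·Ψ(σ) for t ≥ 1. It therefore contracts the distance max_j |log₂(σ_j/σ′_j)| by a factor 1/2.

Start from σ⁰_j = 1/x_j, and take σ^{i+1} between Ψ(σ^i) and 2Ψ(σ^i). By induction m/n ≤ x_jσ^i_j ≤ 4. If Δ_i is the distance from σ^i to Ψ(σ^i), then Δ₀ ≤ ℓ and Δ_{i+1} ≤ 1 + (Δ_i + 1)/2. Thus Δ_ℓ ≤ 4.

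Write σ = σ^ℓ. Then Ψ(256σ) ≤ 16Ψ(σ) ≤ 256σ, so 256σ is a cover. Since σ ≤ 16Ψ(σ), each x_jσ_j is at most 16m/n plus 256 times the j-th leverage score. Hence xᵀ(256σ) ≤ C₀m. ●

**Lemma 3** **CENTER**(γ) stops with k ≤ ℓ and returns a centered triple of level γ.

**Proof** By Markov's inequality, each round keeps fewer than half of the indices in S. Hence k ≤ ℓ.

Since σ^i covers x^i, the vector kσ^i covers x^i/k. Increasing x decreases Ψ_x, so kσ^i also covers the average x. By monotonicity of Ψ_x, a minimum of covers is a cover. Thus σ covers x.

Suppose j leaves S in round i. Then x^i_js^i_j ≥ γ/(32|S|) and x^i_jσ^i_j ≤ 2C₀m/|S|. Consequently

$$s_j\ge\frac{s^i_j}{k}\ge\frac{\gamma\sigma^i_j}{64C_0mk}\ge\frac{\gamma\sigma_j}{64C_0mk^2}\ge\frac{2\gamma}{M}\sigma_j .\qquad ●$$

New pairs come from the following problem, in which δ = 1/100.

**Problem (IP).** Let B = AD, with D positive diagonal. Let P = BᵀNB be symmetric, with 0 ⪯ P ⪯ I, where the m × m matrix N can be applied to vectors. Let d > 0 and p°, q°, π ≥ 0 satisfy

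$$d_j^2\ge\max\{P_{jj},\,m/n\},\qquad p^{\circ T}q^\circ\le M,\qquad \sum_jd_j|p_j^\circ-q_j^\circ|\le M,\qquad e^T\pi\le M .$$

The vectors d, π, q° and Bp° are given. For p, q ∈ **R**ⁿ define

$$z=p+q-p^\circ-q^\circ,\qquad g=q^\circ+Pz-q,\qquad \Gamma=(p-g)^T(q+g).$$

Find p, q ≥ 0 such that p_jq_j ≥ π_j for all j, |g| ≤ δd, and Γ ≤ eᵀπ + δM.

Note that p − g = p° + (I − P)z and q + g = q° + Pz. Since P − P² ⪰ 0, the function Γ is convex in (p, q). For the same reason (p − g − p°)ᵀ(q + g − q°) ≥ 0, which expands to

$$\Gamma\ \ge\ q^{\circ T}p+p^{\circ T}q+g^T(p^\circ-q^\circ)-p^{\circ T}q^\circ .\tag{1}$$

**Lemma 4** Let (x, s, σ) be a centered triple of level γ, let S be nonempty, and let 0 < ζ ≤ 1/50. Put D = diag(√(x_j/σ_j)), and let Π be the orthogonal projection onto the range of Bᵀ. Suppose

$$(1-\eta)\Pi\preceq P\preceq\Pi,\qquad \eta=\zeta/(600Mn).$$

Then one solution of (IP) gives a pair (x⁺, s⁺) of level γ/2 and tolerance ζ that serves S. Moreover δx ≤ x⁺ ≤ (1 + 4Mn)x.

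**Proof** Put μ = 2γ/M, d = D⁻¹x and s̄ = Ds/μ. Then d_j² = x_jσ_j ≥ max{Π_jj, m/n}, because σ is a cover. Also s̄ ≥ d and dᵀs̄ = xᵀs/μ ≤ M.

Let α = 1/50, and let x′ be the feasible point belonging to the pair. Set

$$p^\circ=D^{-1}x'-\alpha d,\qquad q^\circ=(1-\alpha)\bar s .$$

Set π_j = M/(10|S|) on S and π_j = 0 elsewhere. Then d/2 ≤ p° ≤ d and s̄/2 ≤ q° ≤ s̄, and Bp° = b − αAx is known. So the hypotheses of (IP) hold. From its solution define

$$x^+=D(\alpha d+p-g),\qquad s^+=\mu D^{-1}(\alpha\bar s+q+g).$$

The two vectors in parentheses are at least p + δd and q + δd. Thus x⁺, s⁺ > 0, and x⁺_js⁺_j ≥ μπ_j = γ/(5|S|) on S.

By (1), q°ᵀp + p°ᵀq ≤ 2M, and hence s̄ᵀp + dᵀq ≤ 4M. It follows that

$$x^{+T}s^+/\mu\ \le\ \alpha^2M+\alpha(4+\delta)M+M/10+\delta M\ \le\ M/5 .$$

Since d_j ≥ n^{−1/2}, it also follows that ‖z‖₂ ≤ 6M√n and p_j/d_j ≤ 4Mn. This gives the stated bounds on x⁺.

We have s⁺ = s + μD⁻¹Pz, so s⁺ − s lies in the range of Aᵀ. Likewise x⁺ = x′ + D(I − P)z. The point x″ = x′ + D(I − Π)z satisfies Ax″ = b, and

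$$|x''_j-x_j^+|\le D_{jj}\,\eta\|z\|_2\le\zeta\delta D_{jj}d_j\le\zeta x_j^+ .$$

Finally s⁺ᵀx″ ≤ (1 + ζ)μM/5 ≤ γ/2. ●

## Section 3: Solving the inner problem

**Theorem 2** Problem (IP) can be solved, with high probability, by Õ(√m) applications of N and Õ(√m·Z + m²) further operations.

For v ∈ **R**ⁿ put

$$f_j(v)=\sqrt{v_j^2+4\pi_j},\qquad p(v)=\tfrac12(f(v)+v),\qquad q(v)=\tfrac12(f(v)-v).$$

Then p, q ≥ 0 and p_jq_j = π_j, and each f_j is 1-Lipschitz in v_j. Writing g(v) and Γ(v) for the values at (p(v), q(v)), we have

$$\Gamma(v)=e^T\pi+g(v)^Tv-\|g(v)\|^2 .\tag{2}$$

We construct a piecewise constant path v(t), 0 ≤ t ≤ T, and return the time averages of p and q. The parameters are

$$\beta=\sqrt{\delta M/300},\qquad T=c_T\beta\ell=\tilde O(\sqrt m),$$

where c_T ≥ 1 is an absolute constant fixed in Lemma 7.

The procedure keeps an accumulated residual u, an anchor ū, and weights w_j ∈ {1, 2, 4, …}. We write W = diag(w) and ‖y‖²_W = yᵀWy. To *promote* j means to double w_j and set u_j = ū_j = 0.

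Time is divided into *sweeps*. Within a sweep, P is replaced by a low-rank matrix FFᵀ. Let v⁰ and W₀ be the values at the start of the sweep. At that moment we arrange that R = P − FFᵀ and numbers κ_j satisfy

$$R\succeq0,\qquad \|W_0^{1/2}RW_0^{1/2}\|\le4,\qquad
\tfrac12\kappa_jd_j^2\le\|(W_0-I)^{1/2}FF^Te_j\|^2\le\kappa_jd_j^2 ,\tag{3}$$

where e_j is the j-th unit vector. Lemma 8 shows how this is done. The model residual h and its error r are

$$h=g(v^0)-\big(q(v)-q(v^0)\big)+FF^T\big(f(v)-f(v^0)\big),\qquad r=g(v)-h=R\big(f(v)-f(v^0)\big).$$

The sweep continues only while

$$\|v-v^0\|_{W^{-1}}\le\beta\qquad\text{and}\qquad\sum_jd_j^2(w_j-w_j^0)\le1 .\tag{4}$$

Each coordinate has an alarm. When set, it rings after a delay of

$$\min\Big\{\frac1{4\max(w_j,\kappa_j)},\ \frac{3\beta d_j}{|h_j|}\Big\},$$

evaluated at the moment of setting, with 1/0 = ∞. Simultaneous alarms are handled one at a time.

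```
begin
   t ← 0;  u ← 0;  w ← e;  F ← empty
   while t < T do                                        (one sweep)
   begin
      add columns to F and compute κ, so that (3) holds
      ū ← u;  v ← −Wu;  record v⁰ and w⁰;  set all alarms
      advance t, with du/dt = h, by 1/4 or until t = T;
      whenever the alarm of some j rings strictly before then:
      begin                                              (a visit to j)
         if |u_j| ≥ βd_j then promote j
         v_j ← −w_j(2u_j − ū_j)
         if (4) fails then stop advancing t              (early end)
         else set the alarm of j
      end
      u ← u + (integral of r over the sweep)             (closing)
      promote every j with |u_j| ≥ βd_j
   end
   return the averages of p(v(t)) and q(v(t)) over [0,T]
end
```

Thus (4) holds whenever time advances or an alarm is set. Let u¹ and W₁ denote the values just before the closing.

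**Lemma 5** Whenever (4) holds in a sweep,

$$\|r\|^2\le5\beta^2,\qquad |r_j|\le\sqrt5\,\beta d_j,\qquad \|r\|_{W_1}\le10\beta .$$

At all times |u_j| ≤ 6βd_j. An alarm that rings after the delay 3βd_j/|h_j| causes a promotion.

**Proof** Put y = f(v) − f(v⁰), so that ‖y‖_{W⁻¹} ≤ β. Since R_jj ≤ d_j², conditions (3) and (4) give

$$\|W^{1/2}RW^{1/2}\|=\|R^{1/2}WR^{1/2}\|\le4+\operatorname{tr}\big(R(W-W_0)\big)\le5 .$$

Hence yᵀRy ≤ 5β². The first two bounds follow from R² ⪯ R and r_j² ≤ R_jj·yᵀRy. The last visit of a sweep at most doubles one weight, so ‖W₁^{1/2}RW₁^{1/2}‖ ≤ 10. As W ⪯ W₁, this gives the third bound.

Next, (FFᵀ)² ⪯ FFᵀ ⪯ P, and the (i, j) entry of FFᵀ is at most d_id_j in absolute value. Splitting W = I + (W₀ − I) + (W − W₀) gives

$$\|FF^Te_j\|_W^2\le(2+\kappa_j)d_j^2,\qquad\text{so}\qquad |(FF^Ty)_j|\le2\beta d_j\max(1,\kappa_j).$$

Between visits to j, this is the only term of h_j that changes. Therefore the change in u_j since its alarm was set differs by at most βd_j from the elapsed time multiplied by the value of h_j at the setting.

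When the alarm is set, |u_j| < βd_j. So |u_j| ≤ 5βd_j until the closing, which adds at most √5βd_j/4. If the full delay 3βd_j/|h_j| elapses, then u_j moves by at least 2βd_j, and j is promoted. ●

The potential function of the procedure is Φ = ½uᵀWu. For one sweep define

$$X=\|u^1-\bar u\|_{W_1}^2,\qquad Y=\beta^2\sum_jd_j^2(w_j^1-w_j^0),\qquad V=\int\|h\|^2dt ,$$

with ū taken just before the closing. Let Y′ be the analogue of Y for the promotions made in the closing, and put Q = X + Y + Y′ + V.

**Lemma 6** A sweep of duration Δ, including its closing, satisfies

$$\int\big(g^Tv-\|g\|^2\big)dt\ \le\ \Phi_{\rm start}-\Phi_{\rm end}-\tfrac14Q+300\beta^2\Delta .\tag{5}$$

If the sweep ends early, then Q ≥ β²/9.

**Proof** Let v̂(t) = −W(2u − ū). It agrees with v in coordinate j at the start and just after each visit to j. An interval I from one such moment to the next, or to the end of the sweep, has length at most 1/(4w_j). On it,

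$$\int_Ih_j(v_j-\hat v_j)\,dt=w_j\Big(\int_Ih_j\,dt\Big)^2\le\frac14\int_Ih_j^2\,dt .\tag{6}$$

The same estimate shows that ‖v − v̂‖²_{W⁻¹} ≤ V just before the closing.

Between promotions of j, the product h_jv̂_j is the derivative of −½w_ju_j² − ½w_j(u_j − ū_j)². Each such stretch begins with u_j = ū_j. A promotion lowers Φ by at least ½β²d_j² times the increase in w_j. Hence, with Φ¹ the potential before the closing,

$$\int h^T\hat v\,dt\le\Phi_{\rm start}-\Phi^1-\tfrac12X-\tfrac12Y .\tag{7}$$

With r̄ = ∫r dt, the closing gives

$$\Phi_{\rm end}+\tfrac12Y'\le\Phi^1+\bar r^TW_1u^1+\tfrac12\|\bar r\|_{W_1}^2 .\tag{8}$$

Let u⁰ be the initial value of u, so that v⁰ = −W₀u⁰, and put J = ‖W₁u¹ − W₀u⁰‖_{W₁⁻¹}. A coordinate not promoted before the closing contributes w_j(u¹_j − ū_j)² to J². A promoted coordinate has ū_j = 0, w¹_j ≥ 2w⁰_j and |u⁰_j| < βd_j. It contributes at most 2w¹_j(u¹_j)² + (w¹_j − w⁰_j)β²d_j². Thus J² ≤ 2X + Y.

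Write v = v⁰ + (v − v⁰). By Lemma 5 and Δ ≤ 1,

$$
\begin{aligned}
\int r^Tv\,dt+\bar r^TW_1u^1+\tfrac12\|\bar r\|^2_{W_1}
&\le10\beta\Delta J+10\beta^2\Delta+50\beta^2\Delta\\
&\le\tfrac18J^2+260\beta^2\Delta .
\end{aligned}\tag{9}
$$

Also ‖g‖² ≥ ½‖h‖² − ‖r‖² ≥ ½‖h‖² − 5β². Combining this with (6)–(9) proves (5).

If the second condition of (4) fails, then Y > β². If the first fails, use

$$v-v^0=(v-\hat v)-W_1(u^1-\bar u)-(W_1u^1-W_0u^0)$$

to obtain β² < 3(V + X + J²) ≤ 9Q. ●

Let Ω be the sum of Q/β² over the sweeps completed so far. At the end of each sweep,

$$\sum_jd_j^2(w_j-1)\le\Omega .\tag{10}$$

**Lemma 7** For a suitable constant c_T, we always have Ω = O(T). There are O(T) sweeps, and the output solves (IP).

**Proof** Let t be the end of any sweep, and let w_max be the largest weight. The integral of g_j over [0, t] equals u_j plus the values erased at the promotions of j. By Lemma 5,

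$$\Big|\int_0^tg_j\Big|\le6\beta d_j(1+\log_2w_{\max}).\tag{11}$$

Summing (5), and using (2), Φ(0) = 0 and Φ ≥ 0, gives

$$\int_0^t\Gamma\ \le\ t(e^T\pi+\delta M)-\tfrac14\beta^2\Omega .\tag{12}$$

By (1) and (11), the same integral is at least −tM − 6βM(1 + log₂ w_max). Since M/β² is an absolute constant,

$$\Omega\le C\big(T+\beta(1+\log_2w_{\max})\big).\tag{13}$$

Here C, and C′ and C″ below, are absolute constants independent of c_T.

By (10), w_max ≤ 1 + nΩ, so log₂ w_max ≤ ℓ + 2√Ω. Then (13) gives Ω ≤ C′(T + β²). Since β = O(√n·ℓ), substituting back gives

$$1+\log_2w_{\max}\le C''\ell+\log_2c_T .$$

Choose c_T so that 6(C″ + log₂ c_T) ≤ δc_T. Now (13) gives Ω = O(T), and the right side of (11) is at most δTd_j.

Each sweep contains finitely many visits, by Lemma 5 and the bound on the weights in (4). By Lemma 6, there are at most 4T + 1 + 9Ω sweeps. Hence time T is reached.

Since g is affine in (p, q), the averages satisfy |g| ≤ δd. Convexity of Γ and (12) give Γ ≤ eᵀπ + δM. The Cauchy–Schwarz inequality gives p_jq_j ≥ π_j for the averages. ●

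The last lemma of this section completes the proof of Theorem 2. It uses two standard facts, each valid with high probability.

- For a positive semidefinite matrix G, the power method with a Gaussian start finds a unit vector y with yᵀGy ≥ ‖G‖/2 in Õ(1) products [12].
- The squared norms of all columns of a matrix can be estimated, within any fixed factor greater than 1, from Õ(1) products of its transpose with Gaussian vectors. This is the Johnson–Lindenstrauss lemma, as used in [19].

**Lemma 8** The procedure can be carried out within the cost stated in Theorem 2.

**Proof** *The matrix F.* Apply the power method to G = W^{1/2}RW^{1/2}. If yᵀGy ≤ 2, then ‖G‖ ≤ 4, as (3) requires. Otherwise append to F the column

$$\varphi=RW^{1/2}y\big/\sqrt{y^TGy}$$

and repeat. By the Cauchy–Schwarz inequality φφᵀ ⪯ R, so R stays positive semidefinite and ‖φ‖ ≤ 1. Moreover φᵀWφ = yᵀG²y/yᵀGy > 2. Hence φᵀ(W − I)φ > 1, and this remains true as W increases. The number of columns is therefore at most

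$$\operatorname{tr}\big((W-I)FF^T\big)\le\sum_jd_j^2(w_j-1)\le\Omega=\tilde O(\sqrt m).$$

Each new column is obtained as Bᵀ times a known m-vector. We store F explicitly, for access to its rows, and also in the form F = BᵀF̂. A product with F or Fᵀ then costs Õ(Z + m^{3/2}).

Each new column, and each sweep, needs Õ(1) such products and applications of N. This includes the estimates κ, the vector g(v⁰) and the closing. The total is within the stated cost.

*The cost of a visit.* Maintain the short vector Fᵀ(f(v) − f(v⁰)) and its time integral. With O(1) stored numbers per coordinate, h_j and u_j are found from inner products with row j of F. A change in v_j adds a multiple of that row to the short vector. The sums in (4) and the integrals of p_j and q_j are updated in O(1) operations, and the alarms are kept in a heap. A visit thus costs Õ(√m).

*The number of visits.* Visits after a delay of the second kind are promotions. By (10) and d_j² ≥ m/n, there are at most (n/m)Ω of them in all.

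In one sweep, coordinate j has at most max(w¹_j, κ_j) visits after a delay of the first kind, and none if that maximum is 1. So it has at most 2(w¹_j − 1) + κ_j of them. By (3),

$$\sum_jd_j^2\kappa_j\le2\operatorname{tr}\big((W_0-I)(FF^T)^2\big)\le2\Omega .$$

A sweep therefore has O(nΩ/m) = Õ(n/√m) visits, which cost Õ(n) together. There are Õ(√m) sweeps, and n ≤ Z. ●

## Section 4: Calculating the projections

It remains to apply N and to evaluate Ψ. Both are done with a sample of the columns of A, factored in block Krylov form. The first lemma is a consequence of the work of Eberly, Giesbrecht, Giorgi, Storjohann and Villard [7].

**Lemma 9** Let G be positive definite of order m, and let a product with G cost φ ≥ m operations. After a randomized preparation costing Õ(mφ), each system with matrix G can be solved exactly in Õ(√m·φ) operations.

**Proof** Put k = ⌈√m⌉, and pad G with an identity block to order k². Let I* be a stack of k identity matrices of order k. Put

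$$E=\operatorname{diag}(t_1I_k,\dots,t_kI_k),\qquad \hat G=EGE,\qquad K=[I^*,\hat GI^*,\dots,\hat G^{k-1}I^*].$$

Theorem 2.1 of [7] states that det K is a nonzero polynomial in the t_i if the leading minors of G of orders k, 2k, …, k² are nonzero. This holds because G is positive definite. The degree is at most 2k³. So K is nonsingular with high probability when the t_i are random positive integers from a polynomially large range. Then

$$G^{-1}=EK(K^T\hat GK)^{-1}K^TE .$$

The matrix KᵀĜK is block Hankel, and its blocks are computed with O(k²) products with G.

By Proposition A.1 and formula (A.4) of [7], the inverse of a nonsingular block Hankel matrix is a difference of two products of block triangular Hankel and Toeplitz matrices. For k × k blocks of order k, this representation is computed in Õ(k⁴) operations with ordinary matrix multiplication.

Applying the representation to a vector takes O(k²) multiplications of polynomials of degree O(k), or Õ(k³) operations. Applying K or Kᵀ takes O(k) products with G. ●

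**Lemma 10** Let H = BBᵀ be any of the matrices H(x, σ) met by **APA**. In Õ(Z + mZ_m) operations one can

(a) overestimate all the numbers a_jᵀH⁻¹a_j by a factor of at most 4, and

(b) prepare a matrix N with (1 − η)Π ⪯ BᵀNB ⪯ Π, which can be applied in Õ((Z + √m·Z_m) log(1/η)) operations.

**Proof** Suppose first that we have upper bounds λ_j on the leverage scores, with sum O(m). The sampling theorem [4, 19] says the following. If column j of B is kept independently with probability min{1, Cλ_j log(n𝓛)}, and the kept columns are suitably rescaled to form B̃, then with high probability

$$H\preceq\tilde H:=\tilde B\tilde B^T\preceq3H .$$

The matrix B̃ has Õ(m) columns, and hence Õ(Z_m) nonzeros. Prepare H̃ by Lemma 9.

The numbers a_jᵀH̃⁻¹a_j are the squared column norms of B̃ᵀH̃⁻¹A. Estimating them within a factor 4/3 proves (a). For (b), take

$$N=\sum_{i=0}^{k-1}(I-\tilde H^{-1}H)^i\tilde H^{-1},\qquad\text{so that}\qquad B^TNB=I-(I-B^T\tilde H^{-1}B)^k .$$

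Since Π/3 ⪯ BᵀH̃⁻¹B ⪯ Π, a value k = O(log(1/η)) suffices.

It remains to supply the λ_j. If the weights x_j/σ_j change by factors of at most 2, the leverage scores change by factors of at most 4. So part (a) for one weight vector supplies the λ_j for the next. In O(log n) such steps we can move between any two weight vectors whose ratios are n^{±O(1)}.

All successive weight vectors in **APA** are related in this way. Indeed x_j/σ_j = x_j²/(x_jσ_j), and x_jσ_j lies between m/n and M both in Lemma 2 and in a centered triple. The vectors x change by polynomial factors, by Lemma 4. Those of Lemma 1(a) have entries in [1/(2n), 4].

To begin the chain, put weight 1 on the columns of the identity matrix and 1/(mn) on the others. Then H ⪰ I, so the weighted squared column norms bound the leverage scores. Their sum is at most m + 1. ●

Lemma 4 applies N only to a correction of the current pair, as in the incremental scheme that Lustig [16] credits to M. A. Saunders. This is why the accuracy η need not depend on γ.

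## Section 5: Operation Counts

**Proof of Theorem 1** Lemmas 1–4 and Theorem 2 show that the output is correct. Lemma 10(a) supplies the evaluations of Ψ required by Lemma 2.

There are O(𝓛) calls of **CENTER**. Each computes at most ℓ covers, at a cost of Õ(Z + mZ_m). Each also solves at most ℓ instances of (IP), with log(1/η) = O(log n). By Theorem 2 and Lemma 10, one instance costs

$$\tilde O\big(\sqrt m\,(Z+\sqrt m\,Z_m)+m^2\big)=\tilde O(\sqrt m\,Z+m\,Z_m).$$

The final use of Lemma 4 has log(1/η) = O(𝓛). It costs at most O(𝓛) times as much, and it occurs once. This proves the operation bound.

Until a first failure, the number of randomized calls is bounded by a fixed polynomial in n𝓛. A union bound makes the probability of any failure at most 1/n. ●

The proof also shows that a halving of γ uses Õ(1) factorizations, each involving Õ(m) columns, and Õ(√m) products with A and Aᵀ. Table 1 compares the resulting bound with earlier ones. No computational experiments are reported.

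Table 1: Arithmetic operations per bit of accuracy, omitting logarithmic and n^{o(1)} factors. The last two columns assume O(1) nonzeros per column and use ω ≤ 9/4.

| Method | Bound | n = m | n = m^{3/2} |
|---|---|---|---|
| Lustig [16], with LSQR | nmZ | m³ | m⁴ |
| Lee and Sidford [14] | √m(Z + m²) | m^{2.5} | m^{2.5} |
| van den Brand et al. [1] | mn + m^{2.5} | m^{2.5} | m^{2.5} |
| Matrix multiplication time [5, 9] | n^ω | m^{2.25} | m^{3.375} |
| **APA** | √m·Z + m·Z_m | m² | m² |

## Section 6: Conclusions

In exact arithmetic, and up to logarithmic factors, each bit of accuracy in a linear program costs no more than the worst-case bound for one run of LSQR. For sparse columns and n much larger than m, it costs less by a factor of up to √m.

The result has two main limits. First, Lemma 9 relies on exact arithmetic, as does the finite termination of LSQR, so Theorem 1 says nothing about numerical stability or bit complexity. Second, upper bounds on variables must be written as equations and counted in m. Removing either limit is a subject for further work, as is reducing the factor √m that multiplies Z.
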